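# Minimax Treatment Regimen Estimation with Binary Outcomes: The Cost of the Balancing Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment regimen assigns treatment according to the sign of a blip function. With a binary outcome, the balancing weights of Jiang, Wallace and Thompson protect against an incorrect treatment-free model only up to a Taylor remainder. We ask how much this remainder must cost patients. Suppose that the propensity score is known, and that the treatment-free function and the covariate density are unknown $s$-Hölder functions of $d$ covariates. We prove that, for every smooth link, the minimax regret has order $n^{-2\alpha}$, where

$$\alpha=\min\Big\{\frac12,\ \max\Big(\frac{d+6s}{3d+8s},\ \frac{d+sd+3s}{3d+2sd+4s}\Big)\Big\}.$$

The exponent has two elbows, at $4s=d$ and $4s=d-5$. Whenever $4s<d$, the regimen can be learned polynomially faster than the blip parameter, and the rate also improves polynomially on that of smoothed value search. An optimal procedure estimates the remainder within a thin band around the decision boundary. The upper bound extends to estimated treatment models and to multiple stages.

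## 1 Introduction

A *treatment regimen* is a rule that chooses a treatment from a patient's covariates. Regression methods obtain it from the *blip function*, which is the effect of treatment on a chosen scale. The rest of the outcome model, called the *treatment-free function*, is a nuisance. On the additive scale, G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) estimate a linear blip at rate $n^{-1/2}$ under a correct treatment model, however irregular this nuisance may be.

Jiang, Wallace and Thompson (2022) extended the weighting approach to binary outcomes with their dynamic weighted generalized linear model (dWGLM). Its weights cancel the first-order effect of an error in the treatment-free model. A Taylor remainder survives, so their theorem gives approximate consistency, and they suggest studying sensitivity to the link and to the treatment-free function. A patient, however, is affected only by the sign of the estimated blip. We therefore ask how much success probability must be lost to the remainder, and whether some link avoids the loss.

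One existing route to the regimen passes through the blip parameter. Under the logit link, this parameter has no doubly robust estimator based on the ordinary propensity score (Robins and Rotnitzky, 2001; Tchetgen Tchetgen et al., 2010). Tan (2019) and Liu et al. (2021) use a different nuisance model. The machine learning theory of the latter asks for nuisance errors of order $o(n^{-1/4})$, which corresponds to $s>d/2$. Higher-order influence functions (Robins et al., 2008) lower the threshold in such problems to $s=d/4$, with the characteristic rate $n^{-4s/(4s+d)}$ below it.

A second route searches directly over rules. Value search (Zhang et al., 2012) has cube-root asymptotics of the kind studied by Kim and Pollard (1990). Smoothing its criterion improves the rate (Horowitz, 1992; Wu and Wang, 2021), to $n^{-(1+s)/(3+2s)}$ in our setting. This route makes no use of the link. Minimax theory for conditional risk differences (Kennedy et al., 2024; Liu and Neykov, 2026) does not exploit it either: here the risk difference is only as smooth as the nuisance, although its zero set is a hyperplane.

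We determine the minimax rate, and it is strictly faster than both of these rates throughout $s<d/4$. Our estimator draws on the Taylor expansion method for integral functionals (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008) and on multiple sample splitting (Newey and Robins, 2018). The closest construction is that of Kennedy et al. (2024), who localize a second-order correction at a point. The new exponents arise because all corrections beyond the first order *vanish on the decision boundary*, so localizing there reduces both their bias and their variance.

Section 2 states the results and gives the procedure, Section 3 compares the rates, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 Methodology

### 2.1 Notation and settings

We observe $n$ independent copies of $(X,A,Y)$, where the treatment $A$ and outcome $Y$ are binary and $Y=1$ is a success. We assume consistency, no interference and no unmeasured confounding. The covariate vector $X=(T,X_2,\dots,X_d)$ has density $p$ on $[-2,2]^d$. Fix $1\le r\le d$ and write $z=(1,x_2,\dots,x_r)^\top$. The outcome model is

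$$\mu_a(x):=\mathbb P(Y=1\mid X=x,A=a)=G\{f(x)+a\gamma_\psi(x)\},\qquad \gamma_\psi(x)=b\,(t-\theta^\top z). \tag{1}$$

Here $f$ is the treatment-free function and $\psi=(b,-b\theta)$ is the blip parameter. The inverse link $G=g^{-1}:\mathbb R\to(0,1)$ is known and infinitely differentiable, with $G'>0$. This covers the logit, probit, complementary log-log and robit links.

Let $|\cdot|$ be the $\ell_1$ norm. Let $\|F\|_{C^s}$ be the largest of the supremum norms of the derivatives of $F$ up to order $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the derivatives of that order. The propensity score $\pi(x)=\mathbb P(A=1\mid X=x)$ is a known measurable function with values in $[1/M,1-1/M]$. The model $\mathcal P_s$ consists of all laws (1) with

$$\|f\|_{C^s}\le M,\quad \|p\|_{C^s}\le M,\quad p\ge 1/M,\quad b\in[1/M,M],\quad \theta\in\Theta=\{|\theta|\le 1/2\}.$$

We write $\Psi$ for the resulting set of blip parameters. The conditions on $b$ and $\theta$ say that one continuous tailoring variable modifies the effect in a known direction, and that each treatment is best for some patients. Constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $g,s,d,M$. The sample size is always taken sufficiently large.

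The optimal regimen is $a_\theta(x)=\mathbb I(t>\theta^\top z)$. The *regret* of a rule $\hat a$ is the success probability that it loses:

$$\mathcal R(\hat a)=\int|\mu_1-\mu_0|\,\mathbb I(\hat a\ne a_\theta)\,p\,dx\ \asymp\ \int|t-\theta^\top z|\,\mathbb I(\hat a\ne a_\theta)\,dx. \tag{2}$$

Integrating over $t$ first gives $\mathcal R(a_{\theta'})\asymp|\theta'-\theta|^2$ for $\theta'\in\Theta$.

### 2.2 The balancing remainder

Put $q=(p,\,p\mu_0)$ and define

$$\Lambda(q,\gamma)=q_1\,G\{g(q_2/q_1)+\gamma\}.$$

Model (1) says that $p\mu_1-\Lambda(q,\gamma_\psi)=0$. Take a working pair $\hat q=(\hat p,\hat pG(\hat f))$, and let $\kappa_a=G'(\hat f+a\gamma_\psi)$. Replacing $\Lambda$ by its linearization at $\hat q$ turns the left side into

$$p\Big[\mu_1-G(\hat f+\gamma_\psi)-\frac{\kappa_1}{\kappa_0}\{\mu_0-G(\hat f)\}\Big].$$

The dWGLM criterion $(1-\pi)w(0,x)\kappa_0=\pi w(1,x)\kappa_1$ weights the residuals of the two arms in exactly this ratio. The remainder left by balancing thus consists of the terms of order two and higher.

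Since $\Lambda(q,0)=q_2$ is linear in $q$, we have the following property for every link:

$$\text{for each }k\ge2,\quad D_q^k\Lambda(q,\gamma)\text{ is }\gamma\text{ times a smooth function of }(q,\gamma). \tag{3}$$

So the remainder vanishes on the decision boundary. Only a fraction of order $h$ of the patients lie within distance $h$ of that boundary, and the next theorem resolves the resulting trade-off.

**Theorem 1 (Minimax regret).** *For every link as above and every $d\ge1$, there is an $M_0$ such that, for all $M\ge M_0$ and $s>0$,*

$$\inf_{\hat a}\sup_{\mathcal P_s}\mathbb E\,\mathcal R(\hat a)\asymp n^{-2\alpha},\qquad
\alpha=\begin{cases}\dfrac12, & 4s\ge d,\\[2mm] \dfrac{d+6s}{3d+8s}, & d-5\le 4s<d,\\[2mm] \dfrac{d+sd+3s}{3d+2sd+4s}, & 4s<d-5.\end{cases}$$

*The infimum is over all data-dependent rules, and a linear rule attains the rate.*

For comparison, the blip parameter has the familiar rate for quadratic functionals, even though the propensity score is known.

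**Theorem 2 (Minimax blip estimation).** *Under the same conditions,*

$$\inf_{\hat\psi}\sup_{\mathcal P_s}\mathbb E|\hat\psi-\psi|^2\asymp n^{-2\beta},\qquad \beta=\min\Big\{\frac12,\frac{4s}{4s+d}\Big\}.$$

**Proof of Theorems 1 and 2:** The upper bounds follow from Theorem 3 below. The lower bounds are proved in Appendix B.

To see where $\alpha$ comes from, work in a band of width $h$ and estimate the quadratic remainder from pairs of patients at distance at most $\ell$. The error in $\theta$ will be shown to be of order at most

$$(nh)^{-1/2}+h\,(n^2h\ell^d)^{-1/2}+h\,\ell^s\min(\ell,h)^s .$$

The three terms are sampling noise, noise from the pairs, and bias. Property (3) supplies the leading factor $h$ in the last two. The elbow at $4s=d-5$ occurs when the optimal band becomes thinner than the optimal distance between paired patients.

### 2.3 Localized higher-order balancing

The procedure uses the pseudo-outcomes $\widetilde Y_a=\mathbb I(A=a)Y/\mathbb P(A=a\mid X)$ and the vector $W=(1,\widetilde Y_0)^\top$. If $4s>d$, we run it with $s=d/4$ and a suitably larger $M$. We may therefore assume $4s\le d$.

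Let $K$ be an even, infinitely differentiable kernel supported in $[-1,1]$, with integral one and with vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\Pi_\ell$ denote convolution with $\ell^{-d}\prod_iK(x_i/\ell)$. For a small constant $h_0\le1/4$, set

$$h=h_0n^{2\alpha-1},\qquad \ell_0=(\log n/n)^{1/(2s+d)},\qquad m=\lceil1+d/(2s)\rceil.$$

For a test function $\phi$ supported in $\mathcal X_0=[-1,1]^d$ and a candidate $\psi'$, the population estimating function is

$$F(\phi,\psi')=\int\phi\,\{p\mu_1-\Lambda(q,\gamma_{\psi'})\}=\int\phi\,p\,\{G(f+\gamma_\psi)-G(f+\gamma_{\psi'})\}. \tag{4}$$

We estimate it from a pilot $\hat q$, a tuning value $\rho\le1$ and a fresh block of patients. Divide the block into $m$ groups of equal size $n'$. Let $\hat u_j$ be the vector measure that puts mass $W_i/n'$ at $X_i$ for each patient $i$ in group $j$, minus $\hat q(x)\,dx$. For $2\le k\le m$, define $\ell_k$ by $n\ell_k^d=\rho^{1/(k-1)}$, and put $\bar u_{jk}=\Pi_{\ell_k}\hat u_j$.

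Let $c_k(x)=D_q^k\Lambda\{\hat q(x),\gamma_{\psi'}(x)\}/k!$, a symmetric $k$-linear form. Set $\hat I_1=\int\phi\,c_1[d\hat u_1]$ and, for $k\ge2$,

$$\hat I_k=k\int\phi\,c_k[d\hat u_1,\bar u_{2k},\dots,\bar u_{kk}]-(k-1)\int\phi\,c_k[\bar u_{1k},\dots,\bar u_{kk}]\,dx.$$

With $\mathbb P_n$ denoting the average over the current block, the estimator of (4) is

$$\hat F_\rho(\phi,\psi')=\mathbb P_n\{\phi(X)\widetilde Y_1\}-\int\phi\,c_0\,dx-\sum_{k=1}^m\hat I_k .$$

To localize at a candidate boundary we use

$$\phi_{\theta'}(x)=\frac zh\,K\Big(\frac{t-\theta'^\top z}{h}\Big)\prod_{i=2}^d\mathbb I(|x_i|\le1).$$

Split the sample into three equal blocks, and use one for each step.

- **Step 1:** Compute the kernel estimator of $q$ from $(X,W)$ at bandwidth $\ell_0$. Among pairs $(p',p'G(f'))$ allowed by $\mathcal P_s$, let $\hat q$ be one that is nearest to it, up to $1/n$, in supremum norm on $[-3/2,3/2]^d$. Let $\tilde\theta$ minimize $|\mathbb P_n\{\phi_{\theta'}(X)(\widetilde Y_1-\widetilde Y_0)\}|$ over $\theta'\in\Theta$.
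- **Step 2:** Take $\phi=(t,z^\top)^\top\mathbb I(x\in\mathcal X_0)$ and $\rho=n^{(4s-d)/(4s+d)}$. Let $\tilde\psi$ minimize $|\hat F_\rho(\phi,\psi')|$ over $\Psi$, and let $\tilde b$ be its first coordinate.
- **Step 3:** Take $\rho=h^2$. Let $\hat\theta$ minimize $|\hat F_\rho\{\phi_{\theta'},(\tilde b,-\tilde b\theta')\}|$ over those $\theta'\in\Theta$ with $|\theta'-\tilde\theta|\le h$. Treat when $t>\hat\theta^\top z$.

The procedure tolerates biased pseudo-outcomes.

**Theorem 3 (Error of the procedure).** *Let $(p,f,\psi)$ be as in $\mathcal P_s$. Apply Steps 1–3 to independent copies of any $(X,\widetilde Y_0,\widetilde Y_1)$ such that $X$ has density $p$, each $\widetilde Y_a$ is bounded, and $|\mathbb E(\widetilde Y_a\mid X)-\mu_a(X)|\le\zeta$. Then*

$$\mathbb E|\tilde\psi-\psi|^2\lesssim n^{-2\beta}+\zeta^2,\qquad \mathbb E|\hat\theta-\theta|^2\lesssim n^{-2\alpha}+\zeta^2.$$

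*The constants may also depend on the bound for $\widetilde Y_a$.*

**Proof of Theorem 3:** See Appendix A.

In an observational study, one may use augmented inverse probability weighted pseudo-outcomes. Suppose their bounded working models $\hat\mu_a$ and $\hat\pi$ are fitted on separate data, with $\hat\pi$ kept away from 0 and 1. Then, conditionally on the fits, $\zeta\lesssim\|\hat\pi-\pi\|_\infty\max_a\|\hat\mu_a-\mu_a\|_\infty$. In particular, a treatment model estimated uniformly at rate $n^{-1/2}$ leaves both rates unchanged.

### 2.4 Multiple stages

Consider a trial with a fixed number $J$ of stages and known assignment probabilities in $[1/M,1-1/M]$. At stage $j$, let $\mu_a$ be the success probability under treatment $a$ followed by optimal later treatment. Assume that, within each stratum of past treatments, the covariate history and $\mu_a$ satisfy Section 2.1 with smoothness $s_j$ and dimension $d_j$.

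Work backwards, using a separate block of patients for each stage and applying Steps 1–3 within each stratum. With $H_k$ the history at stage $k$, use at stage $j$ the pseudo-outcomes

$$\widetilde Y_a=\frac{\mathbb I(A_j=a)\,Y}{\mathbb P(A_j\mid H_j)}\prod_{k>j}\frac{\mathbb I\{A_k=\hat a_k(H_k)\}}{\mathbb P(A_k\mid H_k)}.$$

**Corollary 4.** *The resulting dynamic regimen has expected regret $O(\max_j n^{-2\alpha(s_j,d_j)})$.*

**Proof of Corollary 4:** See Appendix C.

## 3 Comparison of Rates

Suppose $4s<d$, and write $\alpha_1$ and $\alpha_2$ for the second and third expressions in Theorem 1. Cross-multiplication shows that $\alpha_1-\alpha_2$ has the sign of $4s+5-d$, so $\alpha=\max(\alpha_1,\alpha_2)$. Likewise, $\alpha_1-\beta$ has the sign of $(d-4s)(d+2s)$. Hence $\alpha>\beta$, and no bound that passes through the error of the whole blip parameter can give the optimal regret.

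The pilot $\tilde\theta$ is a form of smoothed value search. By Lemma 1 in Appendix A, its estimating equation has bias $O(h^{1+s})$, and its standard deviation is $O((nh)^{-1/2})$. Optimizing $h$ for this estimator alone gives the exponent $(1+s)/(3+2s)$. Since $\alpha_2$ is a weighted mediant of that fraction and $3/4$, it is strictly larger.

The table gives the exponents for Lipschitz nuisances ($s=1$). The corresponding regret exponents are twice these values.

| $d$ | Value search | Smoothed value search | Blip parameter ($\beta$) | Regimen ($\alpha$) |
|---|---|---|---|---|
| 4 | 0.333 | 0.400 | 0.500 | 0.500 |
| 6 | 0.333 | 0.400 | 0.400 | 0.462 |
| 9 | 0.333 | 0.400 | 0.308 | 0.429 |
| 20 | 0.333 | 0.400 | 0.167 | 0.413 |

## 4 Conclusion and Discussion

The remainder left by dWGLM balancing can be removed at no cost in rate exactly when $s\ge d/4$. Below that threshold every method loses a power of $n$, even in a randomized trial. Changing to another smooth link from $(0,1)$ onto the real line does not change the exponent. The loss for the decision is nevertheless limited: as $d$ grows, $\beta$ tends to zero while $\alpha$ stays above $(1+s)/(3+2s)$.

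The procedure is designed to establish the rate. It requires $s$ and $M$, it splits the sample many times, and we have not assessed its finite-sample performance. Corollary 4 is an upper bound only. Adaptation to unknown smoothness remains open, as does the sharp rate when the covariate density is rougher than $f$ or the propensity score is estimated slowly.

## Appendix A. Proof of Theorem 3: Error of the procedure

Write $\delta=\ell_0^s$. Because the pseudo-outcomes are bounded, we may assume $\zeta\lesssim1$. We use four standard facts, the first two of which follow from Taylor's theorem and the properties of $K$.

- **(F1)** $\|U-\Pi_\ell U\|_\infty\lesssim\ell^s\|U\|_{C^s}$ and $\|\Pi_\ell U\|_{C^s}\lesssim\|U\|_{C^s}$, with the left sides taken on $\mathcal X_0$ and $\ell\le1/2$.
- **(F2)** $|\int h^{-1}K(\tau/h)\,\tau\,U(\tau)\,d\tau|\lesssim h\min(\|U\|_\infty,\,h^s\|U\|_{C^s})$.
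- **(F3)** On a cube, $\|UV\|_{C^s}\lesssim\|U\|_\infty\|V\|_{C^s}+\|U\|_{C^s}\|V\|_\infty$. Composition with a fixed smooth function preserves boundedness in $C^s$ (Hörmander, 1976, Appendix A).
- **(F4)** On a fixed convex body in $\mathbb R^k$, Sobolev's inequality gives $\sup|U|^2\lesssim\sum_{|j|\le k}\int|\partial^jU|^2$.

### A.1 The tuning values

Let $\ell=(h^2/n)^{1/d}$. If $d-5\le4s\le d$, then

$$h\asymp n^{-(d-4s)/(3d+8s)},\qquad \ell\asymp n^{-5/(3d+8s)}\lesssim h.$$

If $4s<d-5$, then

$$h\asymp n^{-(d-2s)/(3d+2sd+4s)},\qquad \ell\asymp n^{-(5+2s)/(3d+2sd+4s)}\gtrsim h.$$

In both cases, substitution gives

$$h\,\ell^s\min(\ell,h)^s\asymp(nh)^{-1/2}\asymp n^{-\alpha}. \tag{5}$$

Since $\alpha>1/3$, the quantity $nh^3$ grows like a positive power of $n$. Also $\ell_0^d\le(\log n/n)^{2/3}$, so $h^2\ge\ell_0^d$. The value of $\rho$ in Step 2 is at least $\ell_0^d$ too, because $(d-4s)/(d+4s)<d/(2s+d)$. Finally, the choice of $m$ gives $\delta^{m+1}\le n^{-1/2}$.

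### A.2 The local equation and the pilots

**Lemma 1.** *If $h_0$ is small enough, then uniformly over $\theta'\in\Theta$ and $b'\in[0,M]$,*

$$F\{\phi_{\theta'},(b',-b'\theta')\}=B(\theta')(\theta'-\theta)+O(|b'-b|\,h^{1+s}),$$

*where $B(\theta')\succeq cI$. The constants do not depend on $h_0$.*

*Proof.* Put $S=t-\theta^\top z$ and $S'=t-\theta'^\top z$. Split the difference in (4) as

$$\{G(f+bS)-G(f+bS')\}+\{G(f+bS')-G(f+b'S')\}.$$

After multiplication by $p$, the first part equals $U(x)\,z^\top(\theta'-\theta)$, where

$$U=bp\int_0^1G'\{f+bS'+\tau b(S-S')\}\,d\tau.$$

This function is bounded below by a positive constant and bounded in $C^s$. Hence $\int h^{-1}K(S'/h)\,U\,dt\ge c-Ch^{\min(s,1)}\ge c/2$. Integrating against $zz^\top$ over the remaining coordinates gives $B(\theta')\succeq cI$.

The second part, multiplied by $p$, is $(b-b')S'$ times a function bounded in $C^s$. Apply (F2) in the variable $S'$. ∎

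Consider the two averages in Step 1. The summands of the kernel estimator have size and variance $O(\ell_0^{-d})$. Those of the criterion for $\tilde\theta$ have size and variance $O(h^{-1})$. Both are Lipschitz in their arguments, with constants polynomial in $n$. Bernstein's inequality on grids of polynomial size therefore bounds their uniform deviations by $C\delta$ and $C\{\log n/(nh)\}^{1/2}$ respectively, with probability at least $1-1/n$.

The first average has bias $O(\delta+\zeta)$ on $[-3/2,3/2]^d$. The second has mean $F(\phi_{\theta'},0)+O(\zeta)$. Compare its values at $\tilde\theta$ and $\theta$ using Lemma 1 with $b'=0$. On the event just described we obtain, for small $h_0$,

$$\sup_{[-3/2,3/2]^d}|\hat q-q|\lesssim\delta+\zeta,\qquad
|\tilde\theta-\theta|\le C\Big\{h^{1+s}+\Big(\frac{\log n}{nh}\Big)^{1/2}+\zeta\Big\}\le\frac h2+C\zeta. \tag{6}$$

The complementary event contributes $O(1/n)$ to both risks. From now on we condition on the first block and assume (6).

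### A.3 Bias and variance of the estimating function

**Lemma 2.** *Let $\ell_0^d\le\rho\le1$ and $\ell=(\rho/n)^{1/d}$. Uniformly over bounded $\psi'$,*

$$\mathbb E\hat F_\rho-F=\int\phi\,\gamma_{\psi'}R\,dx+O\{(n^{-1/2}+\zeta)\|\phi\|_1\} \tag{7}$$

*for a function $R$ on $\mathcal X_0$ with $\|R\|_\infty\lesssim\ell^{2s}$ and $\|R\|_{C^s}\lesssim\ell^s$. Moreover,*

$$\mathbb E|\hat F_\rho-\mathbb E\hat F_\rho|^2\lesssim\frac{\|\phi\|_2^2+\|\phi c_1\|_2^2}{n}+\frac1{n\rho}\sum_{k=2}^m\|\phi c_k\|_2^2. \tag{8}$$

*The bound (8) also holds for any derivative of $\hat F_\rho$ in the parameters, with $\phi$ and each $\phi c_k$ replaced by their derivatives.*

*Proof.* Let $u=q-\hat q$, which is bounded in $C^s$. The mean of $\hat u_j$ has density $u+O(\zeta)$. Fix $k\ge2$, and write $\bar u=\Pi_{\ell_k}u$ and $e=u-\bar u$. Independence of the groups and multilinearity give

$$\mathbb E\hat I_k=\int\phi\,\{c_k[\bar u^{\,k}]+k\,c_k[e,\bar u^{\,k-1}]\}+O(\zeta\|\phi\|_1),$$

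where powers denote repeated arguments. The expression in braces differs from the Taylor term $c_k[u^k]$ by

$$\sum_{j=2}^k\binom kj c_k[e^j,\bar u^{\,k-j}]. \tag{9}$$

Both $q$ and $\hat q$ take values in the compact convex set $\{1/M\le q_1\le M,\ G(-M)\le q_2/q_1\le G(M)\}$. So the Taylor expansion of $\Lambda$ to order $m$ has error $O(|u|^{m+1})$.

If $\zeta>\delta$, then $|u|\lesssim\zeta$ by (6). The Taylor error and (9) are then $O(\zeta)$, and (7) holds with $R=0$.

Suppose $\zeta\le\delta$. The Taylor error is $O(n^{-1/2})$. By (F1) and (6), $e$ and $\bar u$ are bounded in $C^s$, with $\|e\|_\infty\lesssim\ell_k^s\le\delta$ and $\|\bar u\|_\infty\lesssim\delta$. By (3) and (F3), expression (9) equals $\gamma_{\psi'}R_k$, where

$$\|R_k\|_\infty\lesssim\delta^{k-2}\ell_k^{2s},\qquad\|R_k\|_{C^s}\lesssim\delta^{k-2}\ell_k^{s}.$$

We have $\ell_2=\ell$. For $k\ge3$, the identity $(\ell_k/\ell)^d=\rho^{-(k-2)/(k-1)}$ gives $1\le(\ell_k/\ell)^2\le\ell_0^{-(k-2)}$. The two bounds are therefore $O(\ell^{2s})$ and $O(\ell^s)$, and $R=\sum_kR_k$ satisfies (7).

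For the variance, let $\varphi$ be a deterministic square-integrable function. Boundedness of $W$ and $p$, together with Young's inequality, gives

$$\operatorname{Var}\int\varphi\,d\hat u_j\lesssim\frac{\|\varphi\|_2^2}{n},\qquad\|\Pi_{\ell_k}\varphi\|_2\lesssim\|\varphi\|_2.$$

The convolution kernel has squared $L_2$ norm $O(\ell_k^{-d})$, and $n\ell_k^d\le1$. Separating mean and variance thus gives

$$\mathbb E\|\varphi\,\bar u_{jk}\|_2^2+\mathbb E\|\Pi_{\ell_k}(\varphi\,\hat u_j)\|_2^2\lesssim\frac{\|\varphi\|_2^2}{n\ell_k^d}. \tag{10}$$

Given all groups other than $j$, either integral in $\hat I_k$ has the form $\int\varphi\,d\hat u_j$. Since $K$ is even, $\varphi$ is obtained from $\phi c_k$ by $k-1$ of the operations in (10), each using a different group, and at most one further convolution. Hence

$$\mathbb E\|\varphi\|_2^2\lesssim(n\ell_k^d)^{-(k-1)}\|\phi c_k\|_2^2=\rho^{-1}\|\phi c_k\|_2^2.$$

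The Efron–Stein inequality bounds the variance by the sum over $j$ of the expected conditional variances. So $\operatorname{Var}\hat I_k\lesssim\|\phi c_k\|_2^2/(n\rho)$. The remaining random terms of $\hat F_\rho$ are ordinary averages, which proves (8).

This variance argument uses only the $L_2$ norms of the coefficient functions, and $\hat F_\rho$ is linear in those functions. It therefore applies to derivatives as well. ∎

### A.4 Steps 2 and 3

In Step 2, equation (4) gives $(\psi-\psi')^\top F(\phi,\psi')\ge c|\psi-\psi'|^2$ and $F(\phi,\psi)=0$. Hence $|\tilde\psi-\psi|\lesssim\sup_\Psi|\hat F_\rho-F|$. Apply (7) to the bias, and apply (8) with (F4) to the centered part. This yields

$$\mathbb E|\tilde\psi-\psi|^2\lesssim(\rho/n)^{4s/d}+(n\rho)^{-1}+\zeta^2\asymp n^{-2\beta}+\zeta^2.$$

Now turn to Step 3, where $\rho=h^2$ and $\ell$ is as in A.1. If the term $C\zeta$ in (6) exceeds $h/2$, then $|\hat\theta-\theta|\le h+|\tilde\theta-\theta|\lesssim\zeta$, and we are done. Otherwise $\theta$ belongs to the search set, and Lemma 1 gives

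$$|\hat\theta-\theta|\lesssim\sup_{|\theta'-\tilde\theta|\le h}|\hat F_\rho-F|+|\tilde b-b|\,h^{1+s}. \tag{11}$$

All the test functions in this supremum are supported in $\mathcal X_0$, because $h\le1/4$. Condition also on the second block. By (7), (F2) and (5), uniformly in $\theta'$,

$$|\mathbb E\hat F_\rho-F|\lesssim h\min(\ell^{2s},h^s\ell^s)+n^{-1/2}+\zeta\lesssim n^{-\alpha}+\zeta.$$

For the centered part, write $\theta'=\tilde\theta+h\vartheta$ with $|\vartheta|\le1$. Every coefficient function is supported in a band of volume $O(h)$. The functions $\phi_{\theta'}$ and $\phi_{\theta'}c_1$ are $O(1/h)$, as are their $\vartheta$-derivatives of each fixed order. For $k\ge2$, property (3) shows that $\phi_{\theta'}c_k$ is $(S'/h)K(S'/h)$ times a factor with bounded $\vartheta$-derivatives. So it and its $\vartheta$-derivatives are $O(1)$. By (8) and (F4),

$$\mathbb E\sup_{|\vartheta|\le1}|\hat F_\rho-\mathbb E\hat F_\rho|^2\lesssim\frac1{nh}+\frac h{n\rho}\asymp n^{-2\alpha}.$$

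It remains to bound the last term of (11). For every $\ell>0$ we have $n^{-\beta}\le\max(\ell^{2s},n^{-1}\ell^{-d/2})$. Our choice has $n^{-1}\ell^{-d/2}=n^{-1/2}/h$, and $\ell h\le\min(\ell,h)$. Therefore

$$n^{-\beta}h^{1+s}\le h\,\ell^s\min(\ell,h)^s+n^{-1/2}\lesssim n^{-\alpha}.$$

Squaring (11) and taking expectations completes the proof. ∎

## Appendix B. Proof of the lower bounds in Theorems 1 and 2

We compare two priors on $f$, as in Birgé and Massart (1995) and Robins et al. (2009). Unresolved variation in $f$ attenuates the apparent treatment effect, in the same way as an omitted covariate (Gail et al., 1984). We vary this attenuation across the decision boundary so that it conceals a shift of the boundary.

Since $G'$ is positive and integrable, $\log G'$ cannot be convex on $\mathbb R$. So there are $y_0$ and $b_0>0$ such that $(\log G')''<0$ on $[y_0-3b_0,y_0+3b_0]$. Take $M_0=\max(|y_0|+1,\,2b_0,\,2/b_0,\,4^d)$, and let $X$ be uniform throughout.

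We will compare the boundaries $t=0$ and $t=\epsilon$. By (2), the two regrets of any rule sum to at least $c\int_0^\epsilon\min(t,\epsilon-t)\,dt$, whatever the treatment-free functions are. Consequently, if the two laws of the data, averaged over the priors, are within total variation distance $1/2$, then the minimax regret is at least $c\epsilon^2$. The same two-point argument applies to squared error in $\psi$.

If $4s\ge d$, take $f=y_0$ and shift either the boundary or the slope $b_0$ by a small multiple of $n^{-1/2}$. The Kullback–Leibler divergence of the samples is then small, and both lower bounds follow. Assume from now on that $4s<d$.

### B.1 A smooth random field with a constant marginal law

Let $h$ and $\ell$ be as in A.1, so that $n\ell^d=h^2\to0$. Let $\omega$ be a smooth function supported in $(-1,1)^d$ and equal to one on $[-1/2,1/2]^d$. With independent variables $U_j$ uniform on $[0,2\pi]$, define

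$$\Xi(x)=\cos\Big\{\sum_{j\in\mathbb Z^d}U_j\,\omega(x/\ell-j)\Big\}.$$

At each $x$, some $U_j$ has coefficient exactly one. Thus $\Xi(x)$ has the law of $\cos U_0$ for every $x$. Its derivatives of order $k$ are $O(\ell^{-k})$ for every realization. Its restrictions to sets separated by at least $2\ell$ in the maximum norm are independent.

### B.2 Matching the success probabilities

The function $(\sigma,y)\mapsto\mathbb EG(y+\sigma\cos U_0)$ is smooth and even in $\sigma$. Such a function is a smooth function of $(\sigma^2,y)$ (Whitney, 1943). Hence

$$\Phi(v,y)=g\{\mathbb EG(y+\sqrt v\cos U_0)\}$$

extends smoothly to a neighborhood of $v=0$. It satisfies $\Phi(0,y)=y$ and $\partial_v\Phi(0,y)=\frac14(\log G')'(y)$.

Let $y(v)$ be the smooth solution of $\Phi(v,y(v))=y_0$ near $v=0$. Write

$$\Phi\{v,y(v)+\gamma\}=y_0+\gamma N(v,\gamma).$$

Then $N$ is smooth, $N(0,\gamma)=1$, and

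$$\partial_vN(0,\gamma)=\frac14\int_0^1(\log G')''(y_0+\tau\gamma)\,d\tau<0\qquad(|\gamma|\le3b_0).$$

By the implicit function theorem and compactness, for small $(v,\eta)$ and all $|t|\le2$ the equation

$$(1-\eta)\,N\{V,(1-\eta)b_0t\}=N(v,b_0t) \tag{12}$$

has a unique small solution $V(v,t,\eta)$, and this solution is smooth. Since $V(v,t,0)=v$, the difference $V-v$ is $\eta$ times a smooth function.

Fix a smooth function $\chi$ with $\chi(\tau)=1/\tau$ for $|\tau|\ge1$. For a small constant $c_*>0$, put

$$\sigma=c_*\ell^s,\qquad\lambda=c_*^3\,\ell^s\min(\ell,h)^s,\qquad\epsilon=\lambda h,\qquad\eta(t)=\lambda\chi(t/h).$$

The constants in the bounds below do not depend on $c_*$. Define two hypotheses by

$$\gamma_0=b_0t,\quad v_0=\sigma^2;\qquad\qquad\gamma_1=b_0(t-\epsilon),\quad v_1(t)=V\{\sigma^2,t,\eta(t)\}.$$

Under hypothesis $i$, the blip is $\gamma_i$ and the treatment-free function is $f_i=y(v_i)+\sqrt{v_i}\,\Xi$.

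*The hypotheses lie in $\mathcal P_s$.* The $k$th derivatives of $v_1-\sigma^2$ and of $y(v_1)-y(\sigma^2)$ are $O(\lambda h^{-k})$. Since $\lambda/\sigma^2\le c_*$, we have $v_1\asymp\sigma^2$, and the $k$th derivative of $\sqrt{v_1}-\sigma$ is $O(\lambda\sigma^{-1}h^{-k})$. So the $k$th derivatives of

$$\sigma\Xi,\qquad(\sqrt{v_1}-\sigma)\,\Xi,\qquad y(v_1)-y(\sigma^2)$$

are bounded by $Cc_*\tau^{s-k}$, with $\tau=\ell$, $\min(\ell,h)$ and $h$ respectively. Such bounds for $0\le k\le\lceil s\rceil$ imply a $C^s$ norm of at most $Cc_*$, as one sees by treating increments shorter and longer than $\tau$ separately. Also $y(\sigma^2)-y_0=O(\sigma^2)$. Hence $\|f_i-y_0\|_{C^s}\le1$ for every realization when $c_*$ is small.

*The averaged success probabilities agree outside the band.* Average over $\Xi$ at a fixed $x$. An untreated patient has success probability $G(y_0)$ under both hypotheses. A treated patient has probability $G\{y_0+\gamma_iN(v_i,\gamma_i)\}$. By (12),

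$$\gamma_0N(v_0,\gamma_0)=\gamma^*N(v_1,\gamma^*),\qquad\text{where }\gamma^*=\{1-\eta(t)\}\,b_0t.$$

We have $\gamma^*=\gamma_1$ for $|t|\ge h$, and $|\gamma^*-\gamma_1|\lesssim\epsilon$ otherwise. So the averaged probabilities differ by at most $CD(t)$, where $D(t)=\epsilon\,\mathbb I(|t|<h)$.

### B.3 The distance between the mixtures

Condition on all covariates and treatments, whose law is the same under both hypotheses. Join two patients when their covariates are at distance less than $2\ell$ in the maximum norm. Under each mixture, the outcomes in different connected components are independent. Shen et al. (2020) use a related reduction to small clusters for variance estimation.

Use the same field $\Xi$ for both hypotheses. Under hypothesis $i$, write the probability of a given outcome for patient $j$, conditional on $\Xi$, as $\bar P_{ij}+r_{ij}$, where $\bar P_{ij}$ is its mean over $\Xi$. By B.2,

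$$|\bar P_{1j}-\bar P_{0j}|\lesssim D(T_j),\qquad|r_{ij}|\lesssim\sigma,\qquad|r_{1j}-r_{0j}|\lesssim|\eta(T_j)|/\sigma+\epsilon.$$

Put $E(t)=|\eta(t)|+\epsilon$, so that $\sigma|r_{1j}-r_{0j}|\lesssim E(T_j)$. In a component $\mathcal C$ of size $k$, an outcome vector has probability

$$P_i=\sum_{\mathcal S\subset\mathcal C}\ \prod_{j\in\mathcal C\setminus\mathcal S}\bar P_{ij}\ \ \mathbb E\prod_{j\in\mathcal S}r_{ij}.$$

The terms in which $\mathcal S$ is a single patient vanish. In each other term, pass from hypothesis 0 to hypothesis 1 one factor at a time. All factors are at most one in absolute value. Whenever an $r$ factor changes, another $r$ factor of size $O(\sigma)$ is present. Thus

$$|P_1-P_0|\lesssim2^k\sum_{j\in\mathcal C}\{D(T_j)+\mathbb I(k\ge2)E(T_j)\}.$$

There are $2^k$ outcome vectors, and each has $P_0\ge c^k$. The squared Hellinger distance for the component is therefore at most

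$$C^k\sum_{j\in\mathcal C}\{D(T_j)^2+\mathbb I(k\ge2)E(T_j)^2\}.$$

Let $k_j$ be the size of the component containing patient $j$. If $k_j\ge k$, the graph contains a tree on $k$ vertices that includes $j$. A new patient is adjacent to a given one with probability at most $\ell^d$. Cayley's formula then gives

$$\mathbb P(k_j\ge k\mid X_j)\le\binom{n-1}{k-1}k^{k-2}\ell^{d(k-1)}\le e^k(n\ell^d)^{k-1}.$$

Since $n\ell^d\to0$, summing geometric series yields $\mathbb E(C^{k_j}\mid X_j)\lesssim1$ and $\mathbb E\{C^{k_j}\mathbb I(k_j\ge2)\mid X_j\}\lesssim n\ell^d$.

Squared Hellinger distance is subadditive over independent components. Averaging over covariates and treatments, the two mixtures satisfy

$$\mathsf H^2\lesssim n\int_{-2}^2D^2\,dt+n^2\ell^d\int_{-2}^2E^2\,dt. \tag{13}$$

Here $\int D^2=2\epsilon^2h$, and $\int E^2\lesssim\lambda^2h$ because $\chi$ is square integrable. Using $n\ell^d=h^2$ and (5), we obtain $\mathsf H^2\lesssim nh\epsilon^2\asymp c_*^6$. For small $c_*$, the total variation distance is at most $1/2$. As $\epsilon\asymp c_*^3n^{-\alpha}$, Theorem 1 follows.

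### B.4 The blip parameter

Repeat the construction with $\ell=n^{-2/(4s+d)}$, $\sigma=c_*\ell^s$, the constant function $\eta=\lambda=c_*^3\ell^{2s}$, and $\gamma_1=(1-\lambda)b_0t$. Both $v_0$ and $v_1$ are now constants of order $\sigma^2$, so the hypotheses lie in $\mathcal P_s$. Again $n\ell^d\to0$.

By (12), the averaged success probabilities agree everywhere. So (13) holds with $D=0$ and $E=\lambda$, and $\mathsf H^2\lesssim n^2\ell^d\lambda^2=c_*^6$. The slopes differ by $b_0\lambda=b_0c_*^3n^{-\beta}$, which proves Theorem 2. ∎

## Appendix C. Proof of Corollary 4: Multiple stages

Every stratum has probability at least $M^{-J}$. Except on an event of exponentially small probability, it therefore contains at least $cn$ patients from each block. Given stratum membership, those patients are independent and identically distributed.

Let $e_k$ be the largest value of $|\hat\theta_k-\theta_k|$ over the strata of stage $k$. The estimated and optimal rules at that stage disagree only where $|t-\theta_k^\top z|\lesssim e_k$. The loss from the stage $k$ decision is thus $O(e_k)$ at every history.

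Given the blocks used for later stages, the conditional mean of the stage $j$ pseudo-outcome is the success probability under treatment $a$ followed by the estimated later rules. Telescoping over stages shows that it is within $C\sum_{k>j}e_k$ of $\mu_a$. Theorem 3 gives

$$\mathbb Ee_j^2\lesssim n^{-2\alpha(s_j,d_j)}+\sum_{k>j}\mathbb Ee_k^2,$$

and backward induction bounds each $\mathbb Ee_j^2$ by a constant times $\max_kn^{-2\alpha(s_k,d_k)}$.

The total regret is the sum of the stagewise losses, averaged over the histories generated by the estimated regimen. The law of those histories has density at most $M^J$ with respect to the trial law. By (2), the total regret is $O(\sum_je_j^2)$. ∎
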